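\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Price of Explainability for $k$-Medians with a Few Extra Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering is described by a decision tree whose nodes compare one coordinate with a threshold. Gupta, Pittu, Svensson and Yuan (FOCS 2023) proved that for $k$-medians, a tree with $k$ leaves need cost at most $1+H_{k-1}$ times the optimum, and that a factor of $(1-o(1))\ln k$ is unavoidable.

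We show that $o(k)$ additional leaves, labeled with the same $k$ centers, reduce the factor to $(\frac12+o(1))\log_2 k\approx 0.721\ln k$. The new constant is optimal for every budget of $o(k\ln k)$ leaves. We also determine where each constant applies. With $s=o(k\ln k)$ extra leaves, the price of explainability is $(1+o(1))\ln k$ if and only if $s\le k^{o(1)}$, and it is $(\frac12+o(1))\log_2 k$ if and only if $s\ge k^{1-o(1)}$. The upper bound is achieved in randomized polynomial time. Its main ingredient is a sharp entropy inequality for pairs of centers that random cuts fail to separate.
\end{abstract}

\section{Introduction}

The clusters of an optimal $k$-medians solution can depend on all features of the data at once, so it may be hard to say why a point belongs to its cluster. Dasgupta, Frost, Moshkovitz and Rashtchian~\cite{DFMR} proposed to use \emph{threshold trees} instead. Each internal node compares a single feature with a threshold, and the path to a leaf explains the assignment of the points in it. The worst-case factor by which this restriction raises the cost is the \emph{price of explainability}.

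For $k$-medians in the $\ell_1$ norm and trees with $k$ leaves, they placed the price between $\Omega(\ln k)$ and $O(k)$. Three groups~\cite{GJPS,MS21,EMN} obtained polylogarithmic upper bounds by choosing cuts at random. Gupta, Pittu, Svensson and Yuan~\cite{GPSY} then proved that the \emph{Random Thresholds} algorithm has expected cost at most $1+H_{k-1}$ times that of any reference clustering, where $H_{k-1}$ is the harmonic number. They also constructed instances on which every tree with $k$ leaves loses a factor of $(1-o(1))\ln k$.

A better leading constant therefore requires some slack. The standard form of slack, introduced by Frost, Moshkovitz and Rashtchian~\cite{FMR}, keeps the $k$ centers but lets a cluster occupy several leaves. Let $P(k,s)$ be the price of explainability for trees with at most $k+s$ leaves. To our knowledge, no leading constant below $1$ was known even for $s=k$. We show that sublinearly many extra leaves give a better constant, and we find the best one. Put
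\[
\gamma:=\frac1{2\ln2}=0.7213\ldots,\qquad
\psi(\alpha):=\min\Big\{1-\frac\alpha5,\ \gamma+C_0\sqrt{1-\alpha}\Big\},
\]
where $C_0$ is an absolute constant. Note that $\gamma\ln k=\frac12\log_2k$.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\alpha\in(0,1]$ and $\eps>0$, and let $k$ be sufficiently large. For every data set and reference $k$-medians clustering, there is a threshold tree with at most $k+k^\alpha$ leaves, each labeled with a reference center, whose cost is at most $(\psi(\alpha)+\eps)\ln k$ times the reference cost. A randomized polynomial-time algorithm finds such a tree with probability at least $1/2$.
\end{theorem}

The constant $\gamma$ cannot be improved, even if there are many more leaves and each may choose its own center.

\begin{theorem}[Lower bound]\label{thm:lower}
If $s=o(k\ln k)$, then $P(k,s)\ge(\frac12-o(1))\log_2k$.
\end{theorem}

In particular, the price with $(1+\delta)k$ leaves is $(\frac12+o(1))\log_2 k$ for every fixed $\delta>0$. With a second lower bound, we determine how many extra leaves are needed to beat the constant $1$, and how many are needed to reach $\gamma$.

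\begin{theorem}[The two thresholds]\label{thm:thresholds}
Let $s=s(k)=o(k\ln k)$. Then
\begin{enumerate}
\item[(i)] $P(k,s)=(1+o(1))\ln k$ if and only if $s\le k^{o(1)}$;
\item[(ii)] $P(k,s)=(\frac12+o(1))\log_2k$ if and only if $s\ge k^{1-o(1)}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} also has a consequence for trees with only $k$ leaves. Apply it to an optimal clustering with $k-\lceil k^\alpha\rceil$ centers, and write $\OPT_j$ for the optimal $j$-medians cost.

\begin{cor}[No extra leaves]
Fix $\alpha\in(0,1)$. Every data set has a threshold tree with at most $k$ leaves and cost at most $(\psi(\alpha)+o(1))\ln k\cdot\OPT_{k-\lceil k^\alpha\rceil}$.
\end{cor}

So the factor $1+H_{k-1}$ can be asymptotically necessary only on data whose optimal cost grows by a constant factor when $k^{0.01}$ centers are removed. All our bounds are asymptotic in $k$. For $s=k^\alpha$ with $0<\alpha<1$, we show that $P(k,s)/\ln k$ stays bounded away from both $\gamma$ and $1$, but we do not determine its limit.

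\subsection{Outline and Technical Overview}

\paragraph{Where the cost comes from.}
Random Thresholds applies a sequence of independent random cuts. Suppose a point with reference center $c$ ends in the leaf of another center $p$, and delete the cut responsible for this. The analysis of~\cite{GPSY} can be read as charging the point $\|c-p\|_1$ times the number of steps for which $c$ and $p$ now stay together. A union bound over $p$ shows that this product is rarely much larger than $\ln k$.

\paragraph{Typicality from both sides.}
In the tight examples, $p$ is a lucky survivor among many centers surrounding $c$. The cut sequence looks ordinary from $c$ but very unlikely from $p$. Our main technical result says that if the sequence looks ordinary from \emph{both} centers, then the product is at most $(\frac12+o(1))\log_2k$ on average. This covers every leaf that receives not much more than its expected share of misassigned points.

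\paragraph{Repairing the other leaves.}
By Markov's inequality, few leaves receive much more than their share. In such a leaf we sample one misassigned point at each distance scale, and offer its reference center $c'$ to the other points through a small subtree. The centers $c$ and $c'$ play symmetric roles, so the cut sequence looks ordinary from both. The same inequality then bounds the new cost, with the same constant.

\paragraph{Lower bounds.}
Theorem~\ref{thm:lower} uses the hypercube instance of~\cite{DFMR}. As noted in~\cite{GPSY}, it gives $\frac12\log_2k$ for $k$ leaves, and we check that extra leaves do not help. For Theorem~\ref{thm:thresholds} we interpolate between that instance and the asymmetric hitting-set instance of~\cite{GPSY}.

\paragraph{Outline.}
The algorithm is analyzed in \S\ref{sec:upper}, and the lower bounds are in \S\ref{sec:lower}. The entropy inequality is proved in \S\ref{sec:pairs}, and two auxiliary lemmas in the appendix.

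\subsection{Further Related Work}

Independently of~\cite{GPSY}, Makarychev and Shan~\cite{MS23} proved an $O(\ln k)$ guarantee for random cuts. Frost et al.~\cite{FMR} expand a $k$-leaf tree greedily and label the new leaves with reference centers; our algorithm has the same two-stage form. For $k$-means, Makarychev and Shan~\cite{MS22} obtained a price of $O(\delta^{-1}\ln^2k\ln\ln k)$ with $(1+\delta)k$ leaves. Bounds that depend on the dimension appear in~\cite{LM,EMN,CH}, and other $\ell_p$ objectives are treated in~\cite{GJPS,MPS,Kul}.

\subsection{Preliminaries and Notation}

We write $\|\cdot\|$ for the $\ell_1$ norm and $L:=\ln k$. A data set is a finite multiset $X\subseteq\mathbb R^d$. A \emph{reference clustering} consists of a set $U$ of $k$ distinct centers and a map $c:X\to U$. Its cost is $W:=\sum_{x\in X}\|x-c(x)\|$.

\emph{Cuts and trees.} A \emph{cut} $S=(i,\theta)$ puts a point $y$ on side $S(y):=\mathbf 1[y_i>\theta]$. It \emph{separates} $y$ and $z$ if $S(y)\ne S(z)$. A \emph{threshold tree} is a binary tree with a cut at each internal node and a label in $\mathbb R^d$ at each leaf. Its cost is the sum of the distances from the data points to the labels of their leaves. The price $P(k,s)$ is the supremum, over all $d$ and all $X$ with $\OPT_k>0$, of the least cost of a tree with at most $k+s$ leaves divided by $\OPT_k$.

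Asymptotic notation refers to $k\to\infty$. It may depend on fixed parameters such as $\alpha$ and $\delta$, but not on the instance. Running times count arithmetic operations on real numbers.

\section{Explainable $k$-Medians via Leaf Refinement}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Fix a small constant $0<\delta<\min\{\alpha,1/2\}$. We assume $W>0$, since otherwise any tree separating $U$ has cost zero.

\subsection{Random Thresholds and Lost Points}

Translate and scale so that $X\cup U\subseteq[0,1/d]^d$. Let $\mu$ be the law of a cut with uniform $i\in[d]$ and uniform $\theta\in[0,1/d]$. It separates $y,z\in X\cup U$ with probability $\|y-z\|\le1$. We identify cuts that agree on $X\cup U$, so $\mu$ has finite support.

Random Thresholds draws independent cuts $\xi=(S_1,S_2,\ldots)$ from $\mu$. At step $t$ it applies $S_t$ to every leaf containing two centers that $S_t$ separates. Almost surely this ends with one leaf per center. Let $p(x)$ be the center in the final leaf of $x$.

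For fixed $x$, give each center $z$ the binary string $(\mathbf 1[S_t(z)\ne S_t(x)])_{t\ge1}$. By induction on $t$, the centers in the leaf of $x$ after $t$ steps are those whose first $t$ bits are lexicographically least. Hence $p(x)$ is the center with the least string.

Call $x$ \emph{lost} if $p(x)\ne c(x)$. For a lost point, let $t(x)$ and $n(x)+1$ be the first and second steps whose cuts separate $c(x)$ from $p(x)$. Define
\[
T(x):=S_{t(x)},\qquad R(x):=\|c(x)-p(x)\|,\qquad Y(x):=n(x)R(x).
\]
The cut $T(x)$ puts $x$ with $p(x)$ and apart from $c(x)$. Give $x$ the \emph{weight} $1/n(x)$, and define a measure on pairs $(\xi,x)$ by
\[
Q(A):=\frac1W\,\E\sum_{x\text{ lost}}\frac{\mathbf 1[(\xi,x)\in A]}{n(x)}.
\]
Then $\E\sum_{x\text{ lost}}R(x)=W\int Y\,dQ$.

A \emph{test} is a pair $(x,T)$ such that the cut $T$ separates $x$ from $c(x)$ and the set $U_{x,T}$ of centers on the side of $x$ is nonempty. We have $\sum_{(x,T)}\mu(T)\le W$. Let $\rho(y,z)$ be the first step of $\xi$ that separates $y$ and $z$. For a test, let $p_{x,T}$ be the member of $U_{x,T}$ with the least string, and put $n_{x,T}:=\rho(c(x),p_{x,T})$. The next lemma is a version of the monotonicity and independence argument of~\cite[\S2]{GPSY}.

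\begin{lemma}[Deleting one cut]\label{lem:delete}
For every function $F\ge0$,
\[
\int F\big(x,T(x),p(x),n(x)\big)\,dQ\le\sum_{(x,T)}\frac{\mu(T)}W\,\E\,F(x,T,p_{x,T},n_{x,T}).
\]
In particular, $Q$ has total mass at most $1$.
\end{lemma}

\begin{proof}
Let $\xi^{-t}$ be $\xi$ with step $t$ deleted. It has the law of $\xi$ and is independent of $S_t$. Suppose $x$ is lost with $t(x)=t$ and $T(x)=T$. All members of $U_{x,T}$ have the same $t$-th bit, so $p(x)=p_{x,T}(\xi^{-t})$. Consequently $n(x)=n_{x,T}(\xi^{-t})\ge t$. The triple $(x,T,t)$ therefore contributes at most
\[
\frac{\mu(T)}W\,\E\Big[F(x,T,p_{x,T},n_{x,T})\,\frac{\mathbf 1[t\le n_{x,T}]}{n_{x,T}}\Big].
\]
Sum over $t$ and over the tests.
\end{proof}

For distinct centers $c$ and $p$, the variable $\rho(c,p)$ is geometric with parameter $\|c-p\|$. Hence
\begin{equation}\label{eq:tail}
\Pr\big[\rho(c,p)\|c-p\|\ge y\big]\le e^{1-y}.
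\end{equation}

\subsection{Regular Points and Their Groups}

We first confine each leaf to a short range of distances. Let $r_p$ be the least radius at which the closed ball around $p\in U$ contains at least $\sqrt k$ centers. Say that $p\neq c$ is \emph{late} for $c$ if $\rho(c,p)\|c-p\|\ge0.7L$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Few scales per leaf]\label{lem:scales}
For each $c\in U$, with probability $1-o(1)$ every center $p$ that is late for $c$ satisfies $r_p/2\le\|c-p\|\le Lr_p$.
\end{lemma}

For a test, put $\beta(x,T):=\max\{\|x-c(x)\|,\ \min_{z\in U_{x,T}}\|x-z\|\}$.

\begin{defn}[Regular points]
A lost point $x$ is \emph{regular} if
\[
0.7L\le Y(x)\le2L,\qquad \tfrac12r_{p(x)}\le R(x)\le Lr_{p(x)},\qquad
\|x-c(x)\|\le R(x)\le L^2\beta(x,T(x)).
\]
Otherwise it is \emph{irregular}.
\end{defn}

\begin{lemma}[Cost for irregular points]\label{lem:irregular}
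We have $\int_{\mathrm{irregular}}Y\,dQ\le0.7L\cdot Q(\mathrm{irregular})+o(L)$.
\end{lemma}

\begin{proof}
Points with $Y<0.7L$ account for the first term. Points with $R(x)<\|x-c(x)\|$ have $\sum R(x)\le W$, so they contribute at most $1$. By Lemma~\ref{lem:delete}, \eqref{eq:tail} and a union bound over centers, points with $Y>2L$ contribute at most $ke^{1-2L}(2L+1)=o(1)$.

The remaining irregular points have $0.7L\le Y\le2L$, so it suffices to show that their mass is $o(1)$. For those violating the condition on $r_{p(x)}$, this follows from Lemmas~\ref{lem:delete} and~\ref{lem:scales}.

The others have $R>L^2\beta$, and hence $n<2/(L\beta)$. Fix a test, and let $z$ be a member of $U_{x,T}$ closest to $x$. As long as no cut has separated $x$ from $z$ or from $c(x)$, the strings of both $p_{x,T}$ and $c(x)$ consist of zeros. So one of the first $n_{x,T}$ cuts separates $x$ from $z$ or from $c(x)$. Each cut does this with probability at most $2\beta$. Thus $\Pr[n_{x,T}<2/(L\beta)]\le4/L$, and Lemma~\ref{lem:delete} finishes the proof.
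\end{proof}

Since regular points have $Y\le 2L$, the lemma also gives
\begin{equation}\label{eq:crude}
\E\sum_{x\in X}\|x-p(x)\|=O(LW).
\end{equation}

For regular $x$, let $j$ be the largest integer with $(1+\delta)^j\le n(x)$, and put $\tau(x):=\lceil(1+\delta)^j\rceil$. Then $\tau(x)\le n(x)\le(1+\delta)\tau(x)$. The \emph{group} of $x$ is $g(x):=(p(x),\tau(x))$.

A regular point satisfies $\beta(x,T(x))\le\|x-c(x)\|+R(x)\le2R(x)$. So if either the center $p(x)$ or the test $(x,T(x))$ is given, then $n(x)=Y(x)/R(x)$ lies in a fixed interval whose endpoints have ratio at most $6L^2$. Hence each center, and each test, \emph{admits} a fixed set of at most
\[
B:=\lceil\log_{1+\delta}(6L^2)\rceil+2=O(\ln L)
\]
values of $\tau$.

\subsection{The Algorithm}

A small subtree can choose among a few centers almost optimally. It compares distances by sampling coordinates, an idea familiar from nearest-neighbor search~\cite{IM}. The proof is in Appendix~\ref{app}.

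\begin{lemma}[Refining a leaf]\label{lem:refine}
Let $q_0,\ldots,q_h\in U$ be distinct and let $N$ be a positive integer. There is a random threshold tree with $2^{hN}$ leaves, labeled with these centers, in which each $y\in X$ has expected cost at most
\[
\min_{0\le i\le h}\|y-q_i\|+\frac{36h}{\sqrt N}\,\|y-q_0\|.
\]
\end{lemma}

Set $N:=\lceil B^2\ln L\rceil$, so that $2^{BN}=k^{o(1)}$ and $B/\sqrt N=o(1)$. One trial of the algorithm is as follows.
\begin{enumerate}
\item Run Random Thresholds, and find the regular points and their groups.
\item In each nonempty group $g$, sample a point with probability proportional to its weight. Let $q_g$ be its reference center.
\item For each leaf $p$, sample the subtree of Lemma~\ref{lem:refine} for $q_0=p$ and the centers $q_g$ of its groups.
\item Attach the subtrees that reduce the cost most. Attach at most $k^{\alpha-\delta/2}$ of them, and none that increases the cost.
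\end{enumerate}
For large $k$, the output has at most $k+k^\alpha$ leaves.

A trial takes polynomial time. Only steps that separate some pair of centers for the first or second time are needed, and there are at most $k^2$ of them. The wait for the next such step is geometric, and its cut is drawn from $\mu$ conditioned on an explicit union of intervals.

\subsection{Bounding the Expected Cost}

We now state the entropy inequality. Let $\Sigma$ be a finite alphabet in which each symbol $S$ assigns a side $S(z)\in\{0,1\}$ to every $z\in U$. Let $\pi$ be a distribution with support $\Sigma$, and put $D_\pi(y,z):=\pi\{S:S(y)\ne S(z)\}$.

\begin{defn}[Typical sequences]\label{def:typical}
Let $\tau$ be a bounded random positive integer, and let $\zeta\in\Sigma^\tau$ and $u\in U$ be random. The sequence $\zeta$ is \emph{$K$-typical for $u$} if there are numbers $\nu(j,z)\ge0$ with sum at most $1$ such that, for all $j$, $z$ and $w$,
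\[
\Pr[\tau=j,\ u=z,\ \zeta=w]\le e^K\,\nu(j,z)\,\pi^j(w).
\]
\end{defn}

\begin{theorem}[Unseparated pairs]\label{thm:pairs}
Let $(\tau,\zeta,u,v)$ be jointly distributed so that no symbol of $\zeta$ separates the centers $u$ and $v$. Suppose $\zeta$ is $K_u$-typical for $u$ and $K_v$-typical for $v$. Then, for an absolute constant $C$ and all $\eps\in(0,1/10]$,
\begin{align}
\E[\tau D_\pi(u,v)]&\le\gamma L+C\big(\eps L+(K_u+K_v)/\eps\big),\label{eq:pairA}\\
\E[\tau D_\pi(u,v)]&\le\tfrac45L+\tfrac15K_v+CK_u.\label{eq:pairB}
\end{align}
\end{theorem}

We take $C_0:=11C$ in the definition of $\psi$.

\paragraph{Heavy and light groups.}
Let $M_g$ be the total weight of group $g$, and put $\eta:=1-\alpha+\delta\in(0,1)$. Call $g$, and its points, \emph{heavy} if $M_g>k^\eta\,\E M_g$, and \emph{light} otherwise. There are at most $Bk$ possible groups. By Markov's inequality,
\begin{equation}\label{eq:fewheavy}
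\E[\text{number of heavy groups}]\le Bk^{\alpha-\delta}.
\end{equation}

\paragraph{Erasing cuts.}
To apply Theorem~\ref{thm:pairs}, we must remove the cut $T(x)$ without making the sequence atypical. We hide its removal among random erasures. Add a symbol $\bot$ that separates nothing. Let $\pi$ give $\bot$ probability $\delta$, and give each cut $S$ probability $(1-\delta)\mu(S)$. Then $D_\pi(y,z)=(1-\delta)\|y-z\|$.

Given $(\xi,x)$ with $x$ regular, form $\zeta$ from $(S_1,\ldots,S_{\tau(x)})$ as follows. Replace each symbol by $\bot$ independently with probability $\delta$. Then \emph{force} an erasure at position $t(x)$, if $t(x)\le\tau(x)$. We extend $Q$ to include this randomness, as well as the choices in step~2 of the algorithm.

Forcing an erasure is the same as conditioning the random erasures on an event of probability at least $\delta$. This gives the following fact.
\begin{quote}
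(E)\quad For fixed $\xi$ and a fixed position, forcing one more erasure multiplies the probability of each outcome by at most $1/\delta$.
\end{quote}

Fix a test $(x,T)$, a value $j$ that it admits, and a step $t$. The erased prefix of length $j$, with a forced erasure at $t$, is independent of $S_t$. By (E), the probability that $S_t=T$ and this prefix equals $w$ is at most $\mu(T)\pi^j(w)/\delta$. A regular point with $\tau(x)=j$ has weight at most $1/j$ and has $t(x)\le2j$. Summing over $t$ and over tests gives
\begin{equation}\label{eq:ctypical}
Q\big[x\text{ regular},\ \tau(x)=j,\ c(x)=z,\ \zeta=w\big]\le\frac{2B}\delta\,\nu(j,z)\,\pi^j(w).
\end{equation}
Here $\nu(j,z)$ is the sum of $\mu(T)/(BW)$ over the tests that admit $j$ and have $c(x)=z$. These numbers sum to at most $1$.

\begin{lemma}[Cost for light groups]\label{lem:light}
We have $\int_{\mathrm{light}}Y\,dQ\le\frac{1+\delta}{1-\delta}\,\psi(\alpha-\delta)L\cdot Q(\mathrm{light})+o(L)$.
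\end{lemma}

\begin{proof}
If $Q(\mathrm{light})<1/L$, the integral is at most $2$. Otherwise, normalize the restriction of $Q$ to light points to a probability measure. This multiplies it by at most $L$. Take $u=c(x)$ and $v=p(x)$. Among the first $\tau(x)$ steps, only $t(x)$ can separate them, so no symbol of $\zeta$ does.

By \eqref{eq:ctypical}, $\zeta$ is $O(\ln L)$-typical for $u$. For a group $g$ and a set $A$ of cut sequences, the definition of lightness gives
\[
Q[x\text{ light},\ g(x)=g,\ \xi\in A]\le k^\eta\,\frac{\E M_g}W\,\Pr[\xi\in A].
\]
We have $\sum_g\E M_g/W\le1$. So by (E), $\zeta$ is $(\eta L+O(\ln L))$-typical for $v$.

Now apply \eqref{eq:pairA} with $\eps=\sqrt\eta/10$, and also \eqref{eq:pairB}. They give
\[
\E[\tau D_\pi(u,v)]\le\min\big\{\gamma+11C\sqrt\eta,\ \tfrac45+\tfrac\eta5\big\}L+o(L)=\psi(\alpha-\delta)L+o(L).
\]
Finally, $Y\le\frac{1+\delta}{1-\delta}\,\tau D_\pi(u,v)$.
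\end{proof}

\begin{lemma}[Cost for heavy groups]\label{lem:heavy}
We have
\[
\int_{\mathrm{heavy}}n(x)\,\|c(x)-q_{g(x)}\|\,dQ\le\frac{1+\delta}{1-\delta}\,\gamma L\cdot Q(\mathrm{heavy})+o(L).
\]
\end{lemma}

\begin{proof}
Let $x'$ be the point sampled from the group of $x$, so that $q_{g(x)}=c(x')$. The integrand is at most $Y(x)+(1+\delta)Y(x')\le5L$. As before, we may assume $Q(\mathrm{heavy})\ge1/L$ and normalize.

Given $\xi$, a pair $(x,x')$ in a heavy group $g$ has mass proportional to $1/(n(x)n(x')M_g)$. Hence the law of $(\xi,x,x')$ is symmetric in $x$ and $x'$.

Form $\zeta$ with forced erasures at both $t(x)$ and $t(x')$. No remaining symbol separates $u=c(x)$ or $v=c(x')$ from the center $p(x)=p(x')$. So none separates $u$ from $v$. By \eqref{eq:ctypical} and (E), $\zeta$ is $\ln(2BL/\delta^2)$-typical for $u$. By symmetry, the same holds for $v$. Now \eqref{eq:pairA} with $\eps=L^{-1/2}$ gives $\E[\tau D_\pi(u,v)]\le\gamma L+o(L)$. The integrand is at most $\frac{1+\delta}{1-\delta}\,\tau D_\pi(u,v)$, and the lemma follows.
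\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the analysis, consider the tree $\mathcal T^*$ in which the sampled subtree is attached at exactly those leaves that contain a heavy group. Compare each heavy point $x$ with the center $q_{g(x)}$, and every other point with $p(x)$. By \eqref{eq:crude}, the error terms of Lemma~\ref{lem:refine} have expected sum $o(LW)$. The triangle inequality through $c(x)$ then gives
\[
\frac{\E[\mathrm{cost}(\mathcal T^*)]}W\le1+\int_{\mathrm{irregular}}Y\,dQ+\int_{\mathrm{light}}Y\,dQ+\int_{\mathrm{heavy}}n(x)\|c(x)-q_{g(x)}\|\,dQ+o(L).
\]
The three classes have total mass at most $1$, and $\psi\ge\gamma>0.7$. By Lemmas~\ref{lem:irregular}, \ref{lem:light} and~\ref{lem:heavy}, the right side is at most $\frac{1+\delta}{1-\delta}\psi(\alpha-\delta)L+o(L)$.

By Markov's inequality, the cost of $\mathcal T^*$ is at most $1+\delta$ times its expectation with probability at least $\delta/(1+\delta)$. By \eqref{eq:fewheavy}, there are at most $k^{\alpha-\delta/2}$ heavy groups with probability $1-o(1)$. When both events hold, step~4 does at least as well as $\mathcal T^*$. Thus, with probability at least $\delta/2$, a trial returns a tree of cost at most
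\[
\Big(\frac{(1+\delta)^2}{1-\delta}\,\psi(\alpha-\delta)+o(1)\Big)LW.
\]
Since $\psi$ is continuous, this is at most $(\psi(\alpha)+\eps)LW$ for small $\delta$ and large $k$. The algorithm returns the best of $O(1/\delta)$ trials.
\end{proof}

\section{Lower Bounds with Extra Leaves}\label{sec:lower}

Both constructions lie in $\{0,1\}^d$. As in~\cite{GPSY}, we place a sufficiently large number of data points at each of $k$ distinct centers. We may then assume that the centers lie in different leaves, and that a leaf containing a center is labeled with it, since that center is a median of the leaf. After removing redundant nodes, every cut has threshold $1/2$ and no path tests a coordinate twice. Each leaf is then a subcube.

The other data points have the form $c\oplus e_i$, that is, a center with one coordinate flipped. Call such a point \emph{stray} if coordinate $i$ is tested on the path to $c$. It leaves that path at the node testing $i$. Hence the stray points of one center lie in different leaves.

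\paragraph{The symmetric construction.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d\ge k$ be a power of two. Take $k$ rows of a $d\times d$ Hadamard matrix, written as $0/1$ vectors, as the centers. Include $c\oplus e_i$ for every center $c$ and every $i\in[d]$. Then $\OPT_k\le kd$.

The number $I$ of stray points is the sum of the depths of the centers. By Kraft's inequality and convexity, $I\ge k\log_2k$.

Consider a leaf with $j$ stray points. They come from $j$ distinct centers. Let $z$ be the sum of the corresponding $\pm1$ rows. Orthogonality gives $\|z\|_2=\sqrt{jd}$, so $\|z\|_1\le d\sqrt j$. The total distance from these centers to any label is at least $\frac12(jd-\|z\|_1)\ge\frac d2(j-\sqrt j)$. The stray points pay at least this amount minus $j$.

Summing over the leaves and using Cauchy--Schwarz, the tree costs at least
\[
\frac d2\Big(I-\sqrt{(k+s)I}\Big)-I=(1-o(1))\frac{dI}2\ge\Big(\frac12-o(1)\Big)kd\log_2k.\qedhere
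\]
\end{proof}

\paragraph{A construction with two biases.}

\begin{lemma}\label{lem:bias}
Fix $0<a\le b\le1/2$ and $0\le\alpha<\alpha_0:=\ln(1-a)/\ln b$. Then
\[
P(k,k^\alpha)\ge\Big(\frac AH-o(1)\Big)\ln k,
\]
where $A:=a(1-b)+b(1-a)$ and $H:=a\ln\frac1b+(1-a)\ln\frac1{1-b}$.
\end{lemma}

\begin{proof}
Let $d=\lceil L^3\rceil$ and $J=\lceil k^\alpha\rceil$. Since $\alpha_0\le1$, we have $J=o(k)$. Choose $J$ \emph{cores} whose coordinates equal $1$ with probability $a$, and $k-J$ \emph{decoys} whose coordinates equal $1$ with probability $b$, all independently. These are the centers.

Put $w_1=\ln\frac1b$ and $w_0=\ln\frac1{1-b}$. For each core $c$ and each $i$, include the point $c\oplus e_i$ with weight $w_{c_i}$. Up to scaling, weights can be approximated arbitrarily well by multiplicities. The \emph{weight of a subcube} is the sum of $w_\sigma$ over the values $\sigma$ of its fixed coordinates. Let $L':=L-4\ln L$ and $h:=\lfloor L'/w_1\rfloor$.

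The following properties hold with probability $1-o(1)$.
\begin{enumerate}
\item The centers are distinct, all core--decoy distances are $(A+o(1))d$, and the points around each core have total weight $(H+o(1))d$. This follows from Hoeffding's inequality and a union bound.
\item Every subcube of weight at most $L'$ contains a decoy. Indeed, a given decoy lies in it with probability at least $L^4/k$. So the failure probability is at most $3^de^{-L^4/2}$.
\item Every subcube with $h$ fixed coordinates has fewer than $\sqrt L$ cores within distance $1$. Indeed, a given core is that close with probability at most $h(1-a)^{h-1}=k^{-\alpha_0+o(1)}$. So the failure probability is at most
\[
(2d)^h\big(Jk^{-\alpha_0+o(1)}\big)^{\sqrt L}=e^{O(L\ln L)-\Omega(L^{3/2})}.
\]
\end{enumerate}
Fix an instance with these properties. Then $\OPT_k\le(H+o(1))Jd$.

Consider a tree with at most $k+k^\alpha$ leaves. At most $2J$ of them contain no decoy. By property~2, each of these has weight more than $L'$, and so at least $h$ fixed coordinates. By property~3, each contains fewer than $\sqrt L$ stray points.

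The leaf of a core contains no decoy, and its weight equals the total weight of that core's stray points. Hence stray points of total weight at least $JL'-2w_1J\sqrt L=(1-o(1))JL$ are assigned to decoys. Each is at distance $(A+o(1))d$ from its label. The tree therefore costs at least $(A-o(1))JdL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
The function $P(k,s)$ is nonincreasing in $s$.

(i) Suppose $s\le k^{o(1)}$. Then Lemma~\ref{lem:bias} applies for all fixed $a$ and $b$. Letting first $a\to0$ and then $b\to0$ gives $A/H\to1$. The matching upper bound is $P(k,0)\le1+H_{k-1}$~\cite[Theorem~1]{GPSY}. Conversely, suppose $s\ge k^\alpha$ for some $\alpha\in(0,1]$ and infinitely many $k$. For those $k$, Theorem~\ref{thm:upper} gives $P(k,s)\le(1-\alpha/5+o(1))\ln k$.

(ii) If $s\ge k^{1-o(1)}$, use Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with $\alpha\to1$. Conversely, suppose $s\le k^\alpha$ for some $\alpha<1$ and infinitely many $k$. Take $a=\frac12-2\theta$ and $b=\frac12-\theta$. As $\theta\to0$, we have $\alpha_0\to1$, $A=\frac12-4\theta^2$ and $H=\ln2-6\theta^2+O(\theta^3)$. Hence
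\[
\frac AH=\gamma\Big(1+\Big(\frac6{\ln2}-8\Big)\theta^2+O(\theta^3)\Big).
\]
Since $6/\ln2>8$, a small fixed $\theta>0$ gives both $\alpha_0>\alpha$ and $A/H>\gamma$. Now apply Lemma~\ref{lem:bias}.
\end{proof}

\section{A Tight Bound for Unseparated Pairs}\label{sec:pairs}

It remains to prove Theorem~\ref{thm:pairs}. We reveal the symbols one at a time and track the information they give about $u$ and $v$. The total information is bounded, and we show that each step spends it at a rate proportional to the distance between $u$ and $v$.

We first reduce to a fixed length. Taking logarithms in Definition~\ref{def:typical} and using Jensen's inequality gives
\[
\E\ln\frac{\Pr[\zeta\mid u,\tau]}{\pi^\tau(\zeta)}\le K_u+\E\ln\frac{\nu(\tau,u)}{\Pr[\tau,u]}\le K_u,
\]
and likewise for $v$. Both conclusions of the theorem are affine and increasing in $K_u$ and $K_v$. So we may condition on $\tau$ and average at the end. From now on $\tau$ is fixed, $\zeta=(S_1,\ldots,S_\tau)$, and
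\[
K_u=\E\ln\frac{\Pr[\zeta\mid u]}{\pi^\tau(\zeta)},\qquad K_v=\E\ln\frac{\Pr[\zeta\mid v]}{\pi^\tau(\zeta)}.
\]

\subsection{Information Budgets}

Let $\sigma_i:=S_i(u)=S_i(v)$, and let $G_i:=(S_j,\sigma_j)_{j<i}$ be the history. For a step $i$, a value of $G_i$, a symbol $S\in\Sigma$ and a side $\sigma\in\{0,1\}$, define
\begin{align*}
a_\sigma&:=\Pr[S(u)=\sigma\mid G_i],& q_\sigma&:=\Pr[S(u)=S(v)=\sigma\mid G_i],\\
b_\sigma&:=\Pr[S(v)=\sigma\mid G_i],& m_\sigma&:=\Pr[S_i=S,\ \sigma_i=\sigma\mid G_i]/\pi(S).
\end{align*}
Put $\Delta:=1-q_0-q_1$, so that $2q_\sigma=a_\sigma+b_\sigma-\Delta$. For a quantity $f$ depending on $(i,G_i,S)$, write $\av f:=\sum_{i=1}^\tau\E\sum_S\pi(S)f$. Then
\[
\av\Delta=\tau\,\E D_\pi(u,v),\qquad\av{m_0+m_1-1}=0.
\]
For a nonnegative vector $y=(y_0,y_1)$, define
\[
\cD(y):=\sum_\sigma\Big(m_\sigma\ln\frac{m_\sigma}{y_\sigma}-m_\sigma+y_\sigma\Big),\qquad
\cH(y):=\sum_\sigma m_\sigma\ln\frac1{y_\sigma},
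\]
and put $\cI:=\cD(q)+\Delta$. Products of $m_\sigma=0$ with a logarithm are read as zero. Since $m_\sigma>0$ implies $q_\sigma>0$, all quantities used below are finite.

\begin{lemma}[Budgets]\label{lem:budgets}
We have
\[
\av{\cD(a)}\le K_u,\quad\av{\cD(b)}\le K_v,\quad\av\cI\le L+K_u,\quad\av{\cH(a)}\le L,\quad\av{\cH(b)}\le L.
\]
\end{lemma}

\begin{proof}
Given $u$, the prefix $(S_j)_{j<i}$ and the history $G_i$ determine each other. By the chain rule, $K_u$ is the sum over $i$ of the expected relative entropy of the law of $S_i$ given $(u,G_i)$ with respect to $\pi$.

Push both laws forward under $S\mapsto(S,S(u))$, and average over $u$ given $G_i$. They become $\pi(S)m_\sigma$ and $\pi(S)a_\sigma$. Joint convexity of relative entropy gives
\[
K_u\ge\Big\langle\sum_\sigma m_\sigma\ln\frac{m_\sigma}{a_\sigma}\Big\rangle=\av{\cD(a)}.
\]
The bound for $v$ is the same.

Next apply this argument to the pair $(u,v)$ and the map $S\mapsto(S,S(u),S(v))$. The first law vanishes where the two sides differ, so
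\[
\av\cI=\Big\langle\sum_\sigma m_\sigma\ln\frac{m_\sigma}{q_\sigma}\Big\rangle\le\E\ln\frac{\Pr[\zeta\mid u,v]}{\pi^\tau(\zeta)}=K_u+I(v;\zeta\mid u)\le K_u+L,
\]
where $I$ denotes mutual information.

Finally, the law of $u$ given $G_{i+1}$ is supported on $\{z:S_i(z)=\sigma_i\}$. Under the law of $u$ given $G_i$, this set has probability $a_{\sigma_i}$, evaluated at $S=S_i$. The relative entropy of the former law with respect to the latter is therefore at least $\ln(1/a_{\sigma_i})$. Summing gives $\av{\cH(a)}\le\sum_iI(u;G_{i+1}\mid G_i)\le L$. The same holds for $b$.
\end{proof}

\subsection{The Inequality for One Step}

For $m,y\ge0$ and real $f$, we have $m\ln(m/y)-m+y\ge mf-y(e^f-1)$, as one sees by maximizing over $f$. Hence
\begin{equation}\label{eq:fenchel}
\cD(y)\ge\sum_\sigma\big(m_\sigma f_\sigma-y_\sigma(e^{f_\sigma}-1)\big).
\end{equation}
If $f_0,f_1\ge0$, apply this to $-\eps f$ and use $e^{-z}-1\le-z+z^2/2$ for $z\ge0$. The result lets us replace $m$ by $y$:
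\begin{equation}\label{eq:swap}
\sum_\sigma m_\sigma f_\sigma\ge\sum_\sigma y_\sigma f_\sigma-\frac\eps2\sum_\sigma y_\sigma f_\sigma^2-\frac{\cD(y)}\eps.
\end{equation}

\begin{lemma}\label{lem:step}
Let $y$ be a probability vector, $V:=y_0y_1$, and $\eps>0$. Then
\begin{align}
2\Delta&\le\cI+\sum_\sigma(a_\sigma+b_\sigma)y_{1-\sigma}-(4\ln2-2\eps)V+\cD(y)/\eps,\label{eq:one}\\
(4\ln2-8\eps)V&\le\cH(y)+\cD(y)/\eps.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:one}, take $f_\sigma=\ln(1+2y_{1-\sigma})$. Apply \eqref{eq:fenchel} to $q$, and substitute $2q_\sigma=a_\sigma+b_\sigma-\Delta$. This gives
\[
\cI\ge2\Delta+\sum_\sigma m_\sigma f_\sigma-\sum_\sigma(a_\sigma+b_\sigma)y_{1-\sigma}.
\]
The function $\varphi(z)=\ln(1+z)/z=\int_0^1(1+tz)^{-1}dt$ is convex. Thus
\[
\sum_\sigma y_\sigma f_\sigma=2V\big(\varphi(2y_0)+\varphi(2y_1)\big)\ge4V\ln2.
\]
Also $f_\sigma\le2y_{1-\sigma}$, so $\sum_\sigma y_\sigma f_\sigma^2\le4V$. Now use \eqref{eq:swap}.

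For \eqref{eq:two}, take $f_\sigma=\min\{\ln(1/y_\sigma),3\}$, so that $\cH(y)\ge\sum_\sigma m_\sigma f_\sigma$. We claim that $\sum_\sigma y_\sigma f_\sigma\ge4V\ln2$. If neither value is truncated, this is the standard bound $\sum_\sigma y_\sigma\ln(1/y_\sigma)\ge4y_0y_1\ln2$ on binary entropy~\cite{Top}. Otherwise the sum is at least $3V$, which suffices. Moreover $f_\sigma\le4y_{1-\sigma}$, by considering $y_\sigma\le1/4$ and $y_\sigma>1/4$ separately. So $\sum_\sigma y_\sigma f_\sigma^2\le16V$, and \eqref{eq:swap} applies again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}

\paragraph{The sharp constant.}
Take $y=(a+b)/2$. The sum in \eqref{eq:one} equals $4V$. For $\eps\le1/10$, combining \eqref{eq:one} and \eqref{eq:two} gives
\[
2\Delta\le\cI+\frac{4-4\ln2+2\eps}{4\ln2-8\eps}\Big(\cH(y)+\frac{\cD(y)}\eps\Big)+\frac{\cD(y)}\eps.
\]
The coefficient of the bracket is $\frac1{\ln2}-1+O(\eps)$. Both $\cH$ and $\cD$ are convex in $y$, so Lemma~\ref{lem:budgets} gives $\av{\cH(y)}\le L$ and $\av{\cD(y)}\le(K_u+K_v)/2$. Therefore
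\[
2\av\Delta\le\frac L{\ln2}+O\big(\eps L+(K_u+K_v)/\eps\big),
\]
with an absolute implied constant. This is \eqref{eq:pairA}.

\paragraph{The linear bound.}
Now take $y=a$, $V=a_0a_1$, $\lambda=\sqrt V$ and $\eps=1/100$. Apply \eqref{eq:fenchel} to $b$ with
\[
e^{f_\sigma}=\lambda+a_\sigma=\sqrt{a_\sigma(1+2\lambda)}.
\]
(If $a_\sigma=0$, then $m_\sigma=0$, and we take the limit $f_\sigma\to-\infty$.) Since $e^{f_\sigma}-1=\lambda-a_{1-\sigma}$, we obtain
\[
\cD(b)\ge-\tfrac12\cH(a)+(m_0+m_1)\cdot\tfrac12\ln(1+2\lambda)-\lambda+\sum_\sigma b_\sigma a_{1-\sigma}.
\]
The number $\frac12\ln(1+2\lambda)$ lies between $\lambda-V$ and $\lambda$. Using it for both values of $f$ in \eqref{eq:swap} gives
\[
\sum_\sigma b_\sigma a_{1-\sigma}\le\cD(b)+\tfrac12\cH(a)+(1+\tfrac\eps2)V+\cD(a)/\eps.
\]
Substitute this and $\sum_\sigma a_\sigma a_{1-\sigma}=2V$ into \eqref{eq:one}:
\[
2\Delta\le\cI+\cD(b)+\tfrac12\cH(a)+(3-4\ln2+\tfrac52\eps)V+2\cD(a)/\eps.
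\]
We have $3-4\ln2+\frac52\eps<0.26$ and $4\ln2-8\eps>2.6$. So \eqref{eq:two} bounds the term containing $V$ by $\frac1{10}\cH(a)+10\,\cD(a)$. Finally, the definitions give $\cH(a)=\cH(b)-\cD(b)+\cD(a)$. Hence
\[
2\Delta\le\cI+\tfrac35\cH(b)+\tfrac25\cD(b)+211\,\cD(a).
\]
Lemma~\ref{lem:budgets} now yields $2\av\Delta\le\frac85L+\frac25K_v+212K_u$, which is \eqref{eq:pairB}.\qed

\appendix
\section{Proofs from Section~\ref{sec:upper}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
First consider the centers with $\|c-p\|<r_p/2$. If $p$ is the one farthest from $c$, then all of them are within distance $2\|c-p\|<r_p$ of $p$. So there are fewer than $\sqrt k$ of them. By \eqref{eq:tail}, one is late with probability at most $ek^{-0.2}$.

Next consider the centers with $\|c-p\|>Lr_p$. As in the Vitali covering argument, scan them in order of increasing $r_p$. Keep $p$ if its ball of radius $r_p$ shares no center with the ball of a previously kept one. At most $\sqrt k$ centers are kept. Every scanned $p$ can be assigned to a kept $z$ with $\|p-z\|\le2r_p<2\|c-p\|/L$.

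Fix a kept $z$, and put $D=\|c-z\|\le1$. For large $k$, each $p$ assigned to $z$ satisfies $\|p-z\|\le3D/L$ and $\|c-p\|\le(1+3/L)D$. If such a $p$ is late, then none of the first $\lceil0.65L/D\rceil$ cuts separates it from $c$.

The number of these cuts that separate $c$ from $z$ is binomial with mean at least $0.65L$. By the Chernoff bound, it is at most $L/1000$ with probability at most
\[
e^{-0.65L}(650e)^{L/1000}\le k^{-0.6}.
\]
Condition on which steps separate $c$ from $z$, and suppose there are more than $L/1000$ of them. For $p$ to be late, each of these cuts must separate $p$ from $z$. These events are independent, and each has conditional probability at most $3/L$. So the probability that some $p$ assigned to $z$ is late is at most
\[
k^{-0.6}+k(3/L)^{L/1000}\le2k^{-0.6}.
\]
A union bound over the kept centers finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
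For $i\ge1$, put $r_i=\|q_0-q_i\|$, and draw $N$ independent cuts from $\mu$ conditioned on separating $q_0$ and $q_i$. The tree applies all $hN$ cuts on every path.

For a point $y$, let $\hat f_i$ be the fraction of the cuts for $i$ that put $y$ with $q_i$, and let $f_i=\E\hat f_i$. With $D=\|y-q_0\|$, we have $f_ir_i\le D$. The saving from using $q_i$ is
\[
s_i:=D-\|y-q_i\|=(2f_i-1)r_i.
\]
Put $\hat s_i=(2\hat f_i-1)r_i$ and $s_0=\hat s_0=0$. The leaf of $y$ determines every $\hat s_i$. Label it with a center that maximizes $\hat s_i$.

Call $i\ge1$ \emph{far} if $r_i>4D$. Then $f_i<1/4$, so $q_i$ is not a closest center to $y$. It is chosen only if $\hat f_i\ge1/2$, which has probability at most $16f_i/N$ by Chebyshev's inequality. In that case $y$ pays at most $2r_i$. Far indices therefore add at most $32hD/N$ to the expected cost.

If the chosen index is not far, then the excess over $\min_i\|y-q_i\|$ is at most the sum of $|\hat s_i-s_i|$ over the indices $i\ge1$ that are not far. Each term has expectation at most $r_i/\sqrt N\le4D/\sqrt N$. The two contributions total at most $36hD/\sqrt N$.
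\end{proof}

{\small
\begin{thebibliography}{DFMR20}
\bibitem[CH22]{CH} M.~Charikar and L.~Hu. Near-optimal explainable $k$-means for all dimensions. SODA 2022. arXiv:2106.15566.
\bibitem[DFMR20]{DFMR} S.~Dasgupta, N.~Frost, M.~Moshkovitz and C.~Rashtchian. Explainable $k$-means and $k$-medians clustering. ICML 2020. arXiv:2002.12538.
\bibitem[EMN22]{EMN} H.~Esfandiari, V.~Mirrokni and S.~Narayanan. Almost tight approximation algorithms for explainable clustering. SODA 2022. arXiv:2107.00774.
\bibitem[FMR20]{FMR} N.~Frost, M.~Moshkovitz and C.~Rashtchian. ExKMC: Expanding explainable $k$-means clustering. Preprint, 2020.
\bibitem[GJPS21]{GJPS} B.~Gamlath, X.~Jia, A.~Polak and O.~Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS 2021. arXiv:2106.16147.
\bibitem[GPSY23]{GPSY} A.~Gupta, M.~R.~Pittu, O.~Svensson and R.~Yuan. The price of explainability for clustering. FOCS 2023. arXiv:2304.09743.
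\bibitem[IM98]{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
\bibitem[Kul26]{Kul} J.~Kulkarni. Early discoveries of Algorithmist I: Promise of provable algorithm synthesis at scale. arXiv:2603.22363, Appendix~E.
\bibitem[LM21]{LM} E.~Laber and L.~Murtinho. On the price of explainability for some clustering problems. ICML 2021. arXiv:2101.01576.
\bibitem[MPS25]{MPS} K.~Makarychev, I.~Papanikolaou and L.~Shan. Dynamic algorithm for explainable $k$-medians clustering under $\ell_p$ norm. NeurIPS 2025.
\bibitem[MS21]{MS21} K.~Makarychev and L.~Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. ICML 2021. arXiv:2107.00798.
\bibitem[MS22]{MS22} K.~Makarychev and L.~Shan. Explainable $k$-means: don't be greedy, plant bigger trees! STOC 2022.
\bibitem[MS23]{MS23} K.~Makarychev and L.~Shan. Random cuts are optimal for explainable $k$-medians. NeurIPS 2023.
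\bibitem[Top01]{Top} F.~Tops{\o}e. Bounds for entropy and divergence for distributions over a two-element set. \emph{J. Inequal. Pure Appl. Math.} 2(2), 2001.
\end{thebibliography}
}
\end{document}
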